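# Private and Efficient One-Shot Federated Learning in Growing Dimension: A Sharp Threshold

Claude

*Autonomous unpublished manuscript*

## Abstract

In one-shot federated learning, each remote site sends a single differentially private message to a central site. Heo et al. (2026) give a procedure of this kind that matches the efficiency of the pooled maximum likelihood estimate (MLE) when the dimension $p$ is fixed. We determine how large $p$ can be. With $n$ records per site and a fixed budget of concentrated differential privacy, we attain pooled efficiency in general smooth models whenever $p=o(n^{2/3})$. We prove that no one-shot protocol can extend this range. For linear regression we find the minimax efficiency loss, uniformly in the number of sites. Under $(\epsilon,1/n)$-differential privacy, this loss vanishes if and only if $p^3\log n=o(n^2)$. Far above the threshold and with many sites, plain averaging is asymptotically minimax, and we obtain its exact loss. Interactive protocols remain efficient for $p$ nearly proportional to $n$.

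## 1 INTRODUCTION

Hospitals that study the same question often cannot merge their records. Federated learning lets them fit a common model by exchanging summaries, and differential privacy (DP) limits what those summaries reveal about a patient. A protocol in which each site reports only once is especially convenient, because it needs no standing connection between institutions.

When the goal is to estimate model parameters, the benchmark is the MLE from the pooled records. Sites usually serve different populations, so their Fisher information matrices differ. An average of local estimates then has the right rate of convergence but too large a variance. Removing this excess requires matrix weights, and the weights themselves depend on private data.

Heo et al. (2026) address this problem with INFEMBLER, which conveys the weights through the spread of many noisy copies of each local MLE. Their main efficiency result, Theorem 3, gives the pooled asymptotic covariance for a fixed dimension and a fixed number of sites. They also suggest that noisy copies are preferable to a noisy information matrix in high dimension. Their theory leaves open how fast the dimension may grow, and whether a better encoding could allow faster growth. This paper answers both questions. Below, $\mu$ is the concentrated privacy parameter.

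**Our first contribution** extends the efficiency theorem to the largest possible range of dimensions. Provided $p\log^2n=o(n\mu^2)$, one-shot efficiency is attainable throughout a general class of smooth models if and only if $p^{3/2}=o(n\mu)$ (Theorem 1).

**Our second contribution** is a finite-sample account of the efficiency loss in linear regression (Theorem 2). Suppose the per-record information matrices have eigenvalues in $[1,\kappa]$. The restriction to one message then costs a relative excess risk of order $\min\{(\kappa-1)^2,\ p^3/(n\mu)^2\}$, for any number of sites. Interaction removes this term.

**Our third contribution** is the exact loss above the threshold. With many sites, the best one-shot protocol has worst-case risk $(1+\kappa)^2/(4\kappa)$ times the pooled risk, and averaging attains this value (Theorem 3). We also locate the threshold, including its logarithmic factor, under the $(\epsilon,1/n)$-DP used by Heo et al. (Corollary 1).

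### 1.1 Related Works

Efficient private estimation by a single curator in fixed dimension goes back to Smith (2008). Hanada et al. (2026) and Alsulaimawi (2026) study one-shot protocols based on noisy sufficient statistics. Minimax rates under federated privacy appear in Cai et al. (2024) for nonparametric regression and, up to logarithms, in Auddy, Peng and Paul (2026) for M-estimation with identically distributed sites. Such rate bounds cannot detect our threshold, since the optimal risk has the pooled order on both sides of it. Auddy, Cai and Chakraborty (2026) separate interactive from non-interactive protocols in a different model, where sites hold different features of the same individuals.

Two lines of work are closest to our lower bound. Arjevani and Shamir (2015) show that one-round optimization of worst-case quadratics needs order $p^2$ bits to beat a trivial baseline. Kamath et al. (2022), Narayanan (2023), and Portella and Harvey (2024) prove $p^{3/2}$-type lower bounds for private covariance estimation. The latter do not imply our result. A federated protocol outputs only a vector, and a site could tailor its message to its own estimate of that vector. Our proof rules out such strategies. It builds on fingerprinting (Bun et al., 2014), its score formulation (Cai et al., 2023), and the replication device of Steinke and Ullman (2016).

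Our algorithms combine known components: subsample-and-aggregate (Nissim et al., 2007), Gaussian perturbation of second moments (Dwork et al., 2014), a cross-fitted one-step correction, and private gradient descent analyzed through inactive clipping (Brown et al., 2024). As a baseline we use the average of private local estimates from $M$ sites of equal size,

$$\widehat\theta_{AVG}=\frac1M\sum_{m=1}^M\widetilde\theta_m. \tag{1}$$

Dobriban and Sheng (2021) study the efficiency of averaging without privacy.

## 2 METHOD

### 2.1 Noisy Scores and Information Matrices

Site $m$ holds a dataset $D_m$ of $n_m$ records, and all sites share a parameter $\theta_0\in\mathbb R^p$. Site 1 is central and may use $D_1$ freely. Put $N=\sum_m n_m$ and $n=\min_m n_m$. For $0<\mu\le1$, define

$$\eta=\frac{p}{n\mu^2},\qquad \zeta=\frac{p^3}{n^2\mu^2}. \tag{2}$$

We write $\|\cdot\|$ for the Euclidean or operator norm and $\|\cdot\|_F$ for the Frobenius norm. For vectors or symmetric matrices $a_i$, the *noisy sum* is

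$$\mathrm{NS}_{b,\nu}(a_1,\dots,a_k)=\sum_i a_i\min\{1,b/\|a_i\|_F\}+\frac{2b}{\nu}g, \tag{3}$$

where $g$ is a fresh standard Gaussian element of the same Euclidean space. Let $\dot\ell(\theta;z)$ be the score of one record, and let $T$ be the constant in the assumptions of Section 3.2.

**Algorithm 1 (general models).** Set $\nu=\mu/\sqrt3$, $b=3T\sqrt p\log n$, and $b'=p\zeta^{-1/4}$. Each site splits its records into two halves. For each half $A$, with $A^c$ the other half at that site, it sends:

1. the pilot $\check\theta_A$ of Appendix A.1, computed from $A$;
2. $\widetilde g_A=\mathrm{NS}_{b,\nu}\big(\dot\ell(\check\theta_A;z):z\in A^c\big)$;
3. $\widetilde F_A=\mathrm{NS}_{b',\nu}\big(\dot\ell(\check\theta_A;z)\dot\ell(\check\theta_A;z)^\top:z\in A^c\big)$.

Summing over all $2M$ halves, the central site returns

$$\widehat\theta=\Big(\sum_A\widetilde F_A\Big)^{-1}\sum_A(\widetilde F_A\check\theta_A+\widetilde g_A).$$

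### 2.2 Linear Regression

For finite-sample results, take $n_m=n$ and $y_m=X_m\theta_0+\xi_m$, with independent $\xi_m\sim\mathcal N(0,I_n)$. The designs are deterministic and are part of the private data. Writing $F_m=X_m^\top X_m$, we consider the class

$$\|\theta_0\|\le\sqrt p,\qquad I\preceq F_m/n\preceq\kappa I,\qquad \|x\|^2\le10\kappa p\ \text{ for every row }x. \tag{4}$$

Let $\theta_m$ be the local least squares estimate and put $F=\sum_mF_m$. The pooled estimate $\theta_{OPT}=F^{-1}\sum_mF_m\theta_m$ has risk $\operatorname{tr}F^{-1}\in[p/(\kappa N),\,p/N]$.

**Algorithm 2 (linear regression).** Each site sends:

1. the output $\widetilde\theta_m$ of the gradient descent in Appendix A.2, run on its own data;
2. the Frobenius projection $\widetilde F_m$ of $\mathrm{NS}_{10\kappa p,\mu/\sqrt2}(xx^\top:x\text{ a row of }X_m)$ onto $\{A:nI\preceq A\preceq\kappa nI\}$.

The central site returns $\widehat\theta=(\sum_m\widetilde F_m)^{-1}\sum_m\widetilde F_m\widetilde\theta_m$.

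## 3 THEORETICAL PROPERTIES

### 3.1 Differential Privacy

Two datasets are neighbors if they differ by the replacement of one record.

**Definition 1.** *A mechanism $f$ is $\mu$-CDP if, for all neighbors $D,D'$ and all $\alpha>1$, the Rényi divergence of order $\alpha$ between $f(D)$ and $f(D')$ is at most $\alpha\mu^2/2$. It is $(\epsilon,\delta)$-DP if $\Pr[f(D)\in B]\le e^\epsilon\Pr[f(D')\in B]+\delta$ for all neighbors and all events $B$.*

Thus $\mu$-CDP is the $\mu^2/2$-zCDP of Bun and Steinke (2016), from whom we take four facts:

- Adding Gaussian noise of scale $\Delta/\mu$ to a statistic of sensitivity $\Delta$ is $\mu$-CDP.
- Squared parameters add under adaptive composition.
- Changing $k$ records multiplies $\mu$ by at most $k$.
- $\mu$-CDP implies $(\mu^2/2+\mu\sqrt{2\log(1/\delta)},\,\delta)$-DP.

**Definition 2.** *In a one-shot protocol, each site $m\ge2$ sends a private message $Z_m$ computed from $D_m$. In an interactive protocol, sites send finitely many messages, each computed from the sender's data and earlier messages. The transcript must be private in each $D_m$, $m\ge2$, for all values of the other datasets. In both cases, the estimator is computed from the transcript $Z$ and $D_1$.*

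Messages take values in arbitrary standard Borel spaces. Shared randomness is allowed, with privacy required for each of its values.

**Lemma 1.** *Algorithms 1 and 2 are one-shot $\mu$-CDP protocols.*

Appendix B contains all proofs.

### 3.2 Asymptotic Properties

In this subsection the model, $p$, and $\mu$ may change with $N$. Records are independent, and identically distributed within each site. The parameter set $\Theta\ni\theta_0$ is compact and convex, with diameter at most $T$. The following conditions hold for fixed $0<t\le T$, every site $m$, every $\theta\in\Theta$, and every unit vector $u$.

**Assumption 1.** *The MLE over $\Theta$ from $k$ records of site $m$ is consistent in Euclidean norm whenever $k/p\to\infty$.*

**Assumption 2.** *The matrix $\mathcal I_m=E_m\dot\ell(\theta_0)\dot\ell(\theta_0)^\top$ has eigenvalues in $[t,T]$. With $d=\theta-\theta_0$,*

$$\|E_m\dot\ell(\theta)+\mathcal I_md\|\le T\|d\|^2,\qquad E_m\langle u,\dot\ell(\theta)-\dot\ell(\theta_0)\rangle^2\le T\|d\|^2.$$

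**Assumption 3.** *$E_m\langle u,\dot\ell(\theta)\rangle^4\le T$ and $E_m\exp\{\|\dot\ell(\theta)\|/(T\sqrt p)\}\le2$.*

The log-likelihood need not be concave. The assumptions cover linear and logistic regression with well-conditioned Gaussian covariates; see Appendix B.2.

**Theorem 1.** *Let $M$ be fixed, $N\to\infty$, $n_m/N\to\alpha_m>0$, and $\eta\log^2n\to0$. Put $\mathcal I_0=\sum_m(n_m/N)\mathcal I_m$.*

*(i) Under Assumptions 1–3, if $\zeta\to0$, then Algorithm 1 satisfies*

$$\widehat\theta-\theta_0=\frac1N\mathcal I_0^{-1}\sum_m\sum_{z\in D_m}\dot\ell(\theta_0;z)+R,\qquad \|R\|=o_p\big(\sqrt{p/N}\big). \tag{5}$$

*(ii) Suppose $M\ge2$, $n_m=n$, and $\zeta\not\to0$. Then no sequence of one-shot $\mu$-CDP protocols satisfies (5) along all sequences of linear models with standard normal errors, $\|\theta_0\|\le1$, and $\mathcal N(0,\Sigma_m)$ covariates with $I\preceq\Sigma_m\preceq2I$.*

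**Remark 1.** The leading term in (5) has covariance $\mathcal I_0^{-1}/N$. For a fixed model, the central limit theorem gives $\sqrt N(\widehat\theta-\theta_0)\to_d\mathcal N(0,(\sum_m\alpha_m\mathcal I_m)^{-1})$. The proof also shows that $N^{-1}\sum_A\widetilde F_A$ is consistent for $\mathcal I_0$. These are the two conclusions of Theorem 3 of Heo et al. (2026). For fixed $\mu$, our conditions reduce to $p=o(n^{2/3})$.

### 3.3 Minimax Efficiency Loss

In the linear model, define the efficiency loss

$$\mathcal L(\widehat\theta)=\sup_{(4)}\frac{E\|\widehat\theta-\theta_0\|^2}{\operatorname{tr}F^{-1}}-1. \tag{6}$$

Let $\mathcal L_1$ and $\mathcal L_\infty$ be its infima over one-shot and interactive $\mu$-CDP protocols, respectively.

**Theorem 2.** *Let $M\ge2$ and $1\le\kappa\le\bar\kappa$. There are positive constants $c_0,c,C$, depending only on $\bar\kappa$, such that if $p\ge\log N$ and $\eta\log N\le c_0$, then*

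$$c\Big[\eta\log\frac1\eta+\min\{(\kappa-1)^2,\zeta\}\Big]\le\mathcal L_1\le C\Big[\eta\log N+\min\{(\kappa-1)^2,\zeta\}\Big], \tag{7}$$

$$c\,\eta\log\frac1\eta\le\mathcal L_\infty\le C\eta\log N. \tag{8}$$

*Algorithm 2 attains the upper bound in (7). The upper bound in (8) is attained in $O(\log N)$ rounds.*

**Remark 2.** The bounds match up to constants when $\eta\le N^{-a}$ for a fixed $a>0$. If $\mu$ and $\kappa>1$ are fixed and $M$ is polynomial in $n$, then (7) is tight throughout its range. Indeed, the two logarithms are comparable for $p\le n^{2/3}$, and both sides have constant order otherwise. In this setting no encoding of the information matrix, including noisy MLE copies, improves on the order achieved by perturbing it directly.

Above the threshold, even the constant can be found.

**Theorem 3.** *Fix $\kappa>1$. Suppose $p\ge\log N$, $\eta\log N\to0$, $M\to\infty$, and $\zeta\to\infty$. Then*

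$$\lim\mathcal L_1=\lim\mathcal L(\widehat\theta_{AVG})=\frac{(\kappa-1)^2}{4\kappa},\qquad \lim\mathcal L_\infty=0,$$

*where (1) uses the local estimates of Algorithm 2.*

**Remark 3.** Remark 2 of Heo et al. (2026) describes an advantage over averaging in fixed dimension. In the regime of Theorem 3, no private one-shot method has such an advantage in the worst case.

The last result uses the privacy parameters of that paper.

**Corollary 1.** *Fix $\epsilon>0$ and $\kappa>1$. Let $\delta\asymp1/n$, $M\ge2$, and $\log N\le p=o(n/\log^2N)$. Define $\mathcal L_1$ and $\mathcal L_\infty$ with $(\epsilon,\delta)$-DP in place of CDP. Then $\mathcal L_\infty\to0$, and*

$$\mathcal L_1\to0\quad\Longleftrightarrow\quad p^3\log n/n^2\to0.$$

*If $p^3\log n/n^2\to\infty$ and $M\to\infty$, then $\mathcal L_1\to(\kappa-1)^2/(4\kappa)$.*

Heo et al. define neighbors by adding or removing a record. Their notion implies $(2\epsilon,(1+e^\epsilon)\delta)$-DP under replacement, so these lower bounds apply to it as well.

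## 4 CONCLUSION

For a fixed privacy budget, one message per site suffices for pooled efficiency up to dimension about $n^{2/3}$, and no further. Beyond that point, a site would have to reveal how its information matrix acts on its own estimation error, whose direction it does not know. Interaction supplies that direction.

We have not determined the exact constant when $\zeta$ has order one, or closed the gap between $\log(1/\eta)$ and $\log N$ in all regimes. The necessity of the factor $\log n$ in Corollary 1 is proved for the design class (4), and we do not claim it for independent Gaussian covariates.

# Supplementary Materials

## A Algorithms for the Local Estimates

### A.1 The Pilot

Split $A$ into two equal parts. Divide the first into $k=\lceil\sqrt p\,\zeta^{-1/4}/\mu\rceil$ equal blocks, discarding any remainder. Average the block MLEs, add $\mathcal N(0,T^2(k\nu)^{-2}I)$ noise, and project onto $\Theta$. Call the result $\theta^{(0)}$, and set

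$$\Theta'=\{\theta\in\Theta:\|\theta-\theta^{(0)}\|\le t/(4T)\}.$$

Let $K=\lceil(2T/t)\log n\rceil$. From the second part, take disjoint batches $A_j$ of sizes $\lfloor|A|/(4j^2)\rfloor$ for $1\le j\le K$. Starting at $\theta^{(0)}$, perform the updates

$$\theta\leftarrow\operatorname{Proj}_{\Theta'}\Big[\theta+\frac1{T|A_j|}\mathrm{NS}_{b,\nu}\big(\dot\ell(\theta;z):z\in A_j\big)\Big],\qquad j=K,K-1,\dots,1.$$

The last iterate is $\check\theta_A$.

### A.2 Gradient Descent

Let $\mathcal S$ be a set of sites and $n'=n|\mathcal S|$. Put $\lambda=1-1/(2\kappa)$ and $K=\lceil40\kappa\log N\rceil$. Define

$$\tau_k=14\sqrt\kappa\big(\sqrt{\log N}+p\lambda^{k/2}\big),\qquad b_k=\sqrt{10\kappa p}\,\tau_k,\qquad \mu_k^2=\frac{\mu^2}6\Big(\frac1K+\frac1{(K-k)^2}\Big).$$

Start at $\theta^{(0)}=0$. For $0\le k<K$, set

$$\theta^{(k+1)}=\theta^{(k)}+\frac1{\kappa n'}\sum_{m\in\mathcal S}\mathrm{NS}_{b_k,\mu_k}\big(x(y-x^\top\theta^{(k)}):(x,y)\in D_m\big). \tag{9}$$

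Return $\theta^{(K)}$. Algorithm 2 uses $\mathcal S=\{m\}$, and the interactive protocol uses all sites.

## B Proofs

Constants $c,C>0$ may change from line to line. In B.2 they depend on $t,T,M$, and the $\alpha_m$. Elsewhere they depend only on $\bar\kappa$. We use standard Gaussian and matrix concentration bounds as in Vershynin (2018).

### B.1 Differential Privacy

*Proof of Lemma 1.* The clipped sum in (3) has sensitivity $2b$, so (3) is $\nu$-CDP. The block average in A.1 has sensitivity $T/k$, so its release is also $\nu$-CDP.

In Algorithm 1, given earlier releases, a record affects at most one step of one pilot, one score sum, and one matrix sum. The squared parameters add to at most $3\nu^2=\mu^2$. In Algorithm 2, $\sum_k\mu_k^2\le\mu^2/2$, and the matrix uses the remaining $\mu^2/2$. The same calculation covers the interactive use of (9). □

### B.2 Asymptotic Properties

*Proof of Theorem 1(i).* Each block in A.1 has size of order $p\zeta^{-1/4}$. By Assumption 1 and boundedness of $\Theta$, the expected error of a block MLE tends to zero. The added noise has norm $O_p(\zeta^{1/4})$. Hence $\theta_0\in\Theta'$ with probability tending to one.

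Consider the run with the same noise but without clipping at $b$. Each score is evaluated at a point independent of its record. By Assumption 3, its norm exceeds $b$ with probability at most $2n^{-3}$. The two runs therefore agree with probability tending to one, and we analyze the unclipped run.

Condition on a value of $\theta^{(0)}$ for which $\theta_0\in\Theta'$. For $\theta\in\Theta'$, the error $d=\theta-\theta_0$ satisfies $\|d\|\le t/(2T)$. Assumption 2 gives

$$\|d+T^{-1}E_m\dot\ell(\theta)\|\le q\|d\|,\qquad q=1-t/(2T).$$

Projection does not increase the error, so step $j$ satisfies

$$E\|d_{\rm new}\|^2\le q^2E\|d\|^2+\frac{Cp}{|A_j|}+\frac{Cp^2\log^2n}{|A_j|^2\mu^2}\le q^2E\|d\|^2+Cj^4\frac pn.$$

Since $q^K\le1/n$ and $\sum_jj^4q^{2j}<\infty$, the error $d_A=\check\theta_A-\theta_0$ has norm $O_p(\sqrt{p/n})$.

Now condition on $\check\theta_A$, which is independent of $A^c$. Assumption 2 yields

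$$\Big\|\widetilde g_A-\sum_{z\in A^c}\dot\ell(\theta_0;z)+|A^c|\mathcal I_md_A\Big\|=O_p\Big(n\|d_A\|^2+\sqrt{np}\,\|d_A\|+\frac{p\log n}\mu\Big)=o_p(\sqrt{np}).$$

In operator norm, $\widetilde F_A/|A^c|-\mathcal I_m$ has four contributions.

- Evaluation at the pilot contributes $O(\|d_A\|)$, by Cauchy–Schwarz and Assumptions 2 and 3.
- Clipping contributes a bias of at most $\{T\Pr(\|\dot\ell\|^2>b')\}^{1/2}=o(1)$.
- The summands have norm at most $b'$ and second moment of norm at most $Cb'$. By the matrix Bernstein inequality, the sampling error is $O_p(\sqrt a+a)$, where $a=b'\log(2p)/n\le C\zeta^{1/4}$.
- The noise contributes $O_p(b'\sqrt p/(n\mu))=O_p(\zeta^{1/4})$.

Thus $\|\widetilde F_A/|A^c|-\mathcal I_m\|=o_p(1)$. Substitute these estimates into

$$\widehat\theta-\theta_0=\Big(\sum_A\widetilde F_A\Big)^{-1}\sum_A(\widetilde F_Ad_A+\widetilde g_A).$$

The total score has norm $O_p(\sqrt{Np})$, so (5) follows. □

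To check the regression examples, let $\Theta$ be a centered ball of fixed radius. The score is $x\{y-G(x^\top\theta)\}$, where $G'$ and $G''$ are bounded. Taylor's formula and Gaussian moment bounds give Assumptions 2 and 3. The expected log-likelihood is strongly concave on $\Theta$, with a dimension-free constant. Its empirical version from $k$ records deviates uniformly by $O_p(\sqrt{p/k})$, by covariance concentration in the linear case and the contraction inequality in the logistic case. This gives Assumption 1.

### B.3 Upper Bounds in Linear Regression

**Lemma 2.** *Under the conditions of Theorem 2, let $\theta_{\mathcal S}$ be the least squares estimate from the sites in $\mathcal S$. Then $\theta^{(K)}=\theta_{\mathcal S}+G+R$, where $G$ is a centered Gaussian vector that depends only on the designs and the privacy noise, and*

$$\operatorname{Cov}G\preceq\frac{C\eta\log N}{n'}I,\qquad E\|R\|^2\le CN^{-5}.$$

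*Proof.* Put $J=I-(\kappa n')^{-1}\sum_{m\in\mathcal S}F_m$, so that $0\preceq J\preceq\lambda I$. Without clipping, iterate $k$ equals $\theta_{\mathcal S}-J^k\theta_{\mathcal S}+G_k$, where $G_k$ is linear in the noise. Since $\tau_j^2\le\lambda^{-(k-j)}\tau_k^2$ for $j<k$,

$$\|\operatorname{Cov}G_k\|\le\frac{Cp\tau_k^2}{nn'}\sum_{j<k}\lambda^{k-j}\mu_j^{-2}. \tag{10}$$

The bound $\mu_j^{-2}\le6(K-j)^2/\mu^2$ gives the claim for $G=G_K$. The bound $\mu_j^{-2}\le6K/\mu^2$ gives $\operatorname{Var}(x^\top G_k)\le C\eta^2\tau_k^2\log N$ for every row $x$.

By a union bound, outside an event of probability $CN^{-22}$, we have for all records and all $k$

$$|y-x^\top\theta_{\mathcal S}|\le7\sqrt{\log N},\qquad \|\theta_{\mathcal S}\|\le2\sqrt p,\qquad |x^\top G_k|\le C\eta\tau_k\log N\le\tau_k/2.$$

Every residual at step $k$ is then at most $\tau_k$ in absolute value. By induction no clipping occurs, and $\|R\|\le2\sqrt p\,\lambda^K\le2N^{-19}$.

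Finally, (9) gives $(E\|\theta^{(K)}\|^4)^{1/4}\le C\sum_kb_k\le CN^3$, and hence the same bound for $R$. By Cauchy–Schwarz, the exceptional event contributes at most $CN^6N^{-11}$ to $E\|R\|^2$. □

*Proof of the upper bounds in Theorems 2 and 3.* Lemma 2 with all sites gives (8).

For Algorithm 2, put $\widetilde F=\sum_m\widetilde F_m\succeq NI$. Since $\sum_mF_m(\theta_m-\theta_{OPT})=0$,

$$\widehat\theta-\theta_0=(\theta_{OPT}-\theta_0)+\widetilde F^{-1}\sum_m(\widetilde F_m-F_m)(\theta_m-\theta_{OPT})+\widetilde F^{-1}\sum_m\widetilde F_mG_m+R',$$

where $G_m$ is the Gaussian term for site $m$ and $E\|R'\|^2\le CN^{-5}$.

The Gaussian vector $(\theta_m-\theta_{OPT})_m$ is uncorrelated with $\theta_{OPT}$. Its covariance has blocks $1_{\{m=l\}}F_m^{-1}-F^{-1}$, so it is at most $I/n$. Given the $\widetilde F_m$, the first three terms above are therefore independent and centered.

Projection onto a convex set containing $F_m$ is a contraction, and the set has Frobenius diameter $n(\kappa-1)\sqrt p$. Hence

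$$E\|\widetilde F_m-F_m\|_F^2\le Cn^2p\min\{(\kappa-1)^2,\zeta\}.$$

The second term thus has mean square at most $C(p/N)\min\{(\kappa-1)^2,\zeta\}$. The third has mean square at most $C(p/N)\eta\log N$. The remainder changes the risk ratio by $O(N^{-2})$. This proves the upper bound in (7).

Similarly, the risk of (1) is $M^{-2}\sum_m\operatorname{tr}F_m^{-1}+O(\eta p\log N/N)$. For $1\le a\le\kappa$,

$$\frac1a\le\frac{1+\kappa-a}\kappa\le\frac{(1+\kappa)^2}{4\kappa a}.$$

Apply the first inequality to each $F_m/n$, average, and apply the second to $F/N$. This gives the Kantorovich bound

$$M^{-2}\sum_mF_m^{-1}\preceq\frac{(1+\kappa)^2}{4\kappa}F^{-1}.$$

Therefore $\mathcal L(\widehat\theta_{AVG})\le(\kappa-1)^2/(4\kappa)+C\eta\log N$. □

### B.4 Two Bayes Bounds

All lower bounds below average over a prior, so we may fix the shared randomness. For $1\le\rho\le\sqrt p$, let $w$ be the product of $p$ copies of the density

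$$(\sqrt p/\rho)\cos^2\{\pi\sqrt p\,u/(2\rho)\},\qquad |u|\le\rho/\sqrt p.$$

It is supported in the ball of radius $\rho$ and has Fisher information matrix $\pi^2p\rho^{-2}I$. Draw $\theta_0\sim w$, and draw the designs in (4) independently of each other and of $\theta_0$. Put

$$S_m=X_m^\top\xi_m,\qquad\beta_m=E[S_m\mid Z,D_1,\theta_0].$$

**Lemma 3.** *For $\rho=\sqrt p$, every protocol with finite loss satisfies*

$$\mathcal L(\widehat\theta)\ge\frac N{2p}E\|\widehat\theta-\theta_{OPT}\|^2-\frac CN, \tag{11}$$

$$E\|\widehat\theta-\theta_0\|^2\ge\frac{p^2}{\sum_mE\|\beta_m\|^2+\pi^2p}. \tag{12}$$

*Proof.* Integration by parts in the posterior gives

$$E[\theta_0-\theta_{OPT}\mid D_{1:M}]=F^{-1}E[\nabla\log w\mid D_{1:M}].$$

With $U=\widehat\theta-\theta_{OPT}$, the excess of the Bayes risk over $E\operatorname{tr}F^{-1}$ is thus

$$E\|U\|^2-2E\langle U,F^{-1}\nabla\log w\rangle\ge\tfrac12E\|U\|^2-2\pi^2p/N^2.$$

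This proves (11).

Inequality (12) is the van Trees inequality (Gill and Levit, 1995). Project $\widehat\theta$ onto the support of $w$, which does not increase its error. Integration by parts and conditioning then give

$$p=E\Big\langle\widehat\theta-\theta_0,\ \sum_m\beta_m+\nabla\log w\Big\rangle.$$

The sites are independent given $\theta_0$. Each message involves only one site and earlier messages, so conditioning on messages in turn preserves this independence. Hence $E\langle\beta_m,\beta_l\rangle=E\langle S_m,S_l\rangle=0$ for $m\ne l$. Also $E[\beta_m\mid\theta_0]=0$. Cauchy–Schwarz completes the proof. □

### B.5 What One Message Reveals

We say a one-shot protocol has *level $\omega$* in either of two cases:

(a) it is $\omega$-CDP with $\omega\le1$;

(b) it is $(\epsilon,\delta)$-DP with $\epsilon\ge1$, and $\omega=\sqrt\epsilon+e^\epsilon\delta p$.

Put $\zeta_\omega=p^3/(n\omega)^2$. We first bound what a message reveals about the design once the local MLE is known. We then show that little of this information concerns the direction of the local estimation error.

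**The prior on designs.** Fix a sufficiently large constant $C_*$ and assume

$$p\ge\log n,\qquad C_*\sqrt{p/n}\le s\le(\kappa-1)/(4\kappa). \tag{13}$$

In particular, $p$ is large and $p/n$ is small.

On symmetric matrices, let $\varphi(W)\propto\exp(-ap\|W\|_F^2/s^2)$. Choose the absolute constant $a$ so that $\|W\|\le s/2$ has probability at least $1/2$. Define the tapered density

$$\varphi_s(W)\propto\varphi(W)\min\{1,(2-2\|W\|/s)_+\}.$$

It is Lipschitz, vanishes outside $\|W\|\le s$, and satisfies

$$\varphi_s\le2\varphi,\qquad\int\|\nabla\varphi_s\|\le Cp/s. \tag{14}$$

Let $\Lambda_0$ have a rotation-invariant law with eigenvalues in $[1/\kappa+2s,\,1-2s]$. Independently at each site, draw $\Lambda=\Lambda_0+W$ with $W\sim\varphi_s$. Then draw the rows of the design independently from $\mathcal N(0,\Sigma)$, where $\Sigma=\Lambda^{-1}$.

For one site $m$, let $P^0$ be the joint law of $\theta_0$ and that site's variables. Let $P$ be $P^0$ conditioned on

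$$\|nF_m^{-1}-\Lambda\|\le C_*\sqrt{p/n},\qquad\max_i\|x_i\|^2\le9\kappa p. \tag{15}$$

Gaussian concentration shows that (15) has probability at least $1-3e^{-p}$. Under $P$, the design belongs to (4). Our prior uses this conditioned design law at every site.

Put $e=\theta_m-\theta_0$, $v=e/\|e\|$, and

$$\mathcal E=\{p/(2\kappa n)\le\|e\|^2\le2p/n\}.$$

Since $e\sim\mathcal N(0,F_m^{-1})$ given the design, $P(\mathcal E^c)\le C/p$.

**A reference law.** Write $X_m=OF_m^{1/2}$ and $y_m=X_m\theta_m+r$, so that $r=(I-OO^\top)\xi_m$ and $e=F_m^{-1/2}O^\top\xi_m$. Under $P^0$, the pair $(O,r)$ is independent of $(\theta_0,\Lambda_0,\Lambda,F_m,e)$. By rotation invariance, $O$ given $r$ is a uniform orthonormal frame in $r^\perp$.

Set $\Omega=\Lambda+ee^\top$. Multiplying the Wishart and normal densities shows that $F_m\mid\Lambda,e\sim\mathcal W(\Omega^{-1},n+1)$. It also shows that $e$ given $\Lambda$ has density

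$$\psi(e\mid\Lambda)=c_{n,p}|\Lambda|^{-1/2}(1+e^\top\Sigma e)^{-(n+1)/2}=c_{n,p}|\Omega|^{-1/2}(1-e^\top\Omega^{-1}e)^{n/2}. \tag{16}$$

Define $Q$ from $P^0$ by replacing this conditional law of $F_m$ with $\mathcal W(\Omega^{-1},n-1)$. The ratio $dP^0/dQ$ is proportional to $|\Omega F_m|$. Under $Q$, this determinant is a product of independent $\chi^2_{n-j}$ variables, $1\le j\le p$. The ratio therefore has variance $\prod_j\{1+2/(n-j)\}-1\le Cp/n$, and

$$\mathrm{TV}(P,Q)\le C\sqrt{p/n}+3e^{-p}. \tag{17}$$

Under $Q$, given $(\theta_0,\Lambda_0,\Lambda,e,r)$, the design has the law of $(I-rr^\top/\|r\|^2)X'$, where $X'$ has independent $\mathcal N(0,\Omega^{-1})$ rows. The conditional law of the dataset, and hence of $Z_m$, depends only on $(\Omega,\theta_m,r)$.

For fixed $(\theta_m,r)$, the density of $Z_m$ relative to its law at $\Omega=I$ is

$$q(z\mid\Omega)=|\Omega|^{(n-1)/2}E_I\big[e^{-\operatorname{tr}\{(\Omega-I)F_m\}/2}\mid Z_m=z\big].$$

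For almost every $z$, this Laplace transform is finite at all $\Omega=I/k$, $k\in\mathbb N$. It is therefore positive and smooth on $\Omega\succ0$. Its score is

$$B=\nabla_\Omega\log q(Z_m\mid\Omega)=\tfrac12E_Q\big[(n-1)\Omega^{-1}-F_m\mid Z_m,\Omega,\theta_m,r\big].$$

**Lemma 4.** *At level $\omega$, conditionally on $(\Omega,\theta_m,r)$ with $I/\kappa\preceq\Omega\preceq I$,*

$$E\|B\|\le C\sqrt{np},\qquad E\|B\|_F\le Cn\omega.$$

*Proof.* The first bound follows from Jensen's inequality and Wishart concentration.

For the second, we resample two rows at a time, which keeps the local MLE fixed. For $i<j$, let $u_{ij}$ be the unit vector supported on $\{i,j\}$ with entries proportional to $(r_j,-r_i)$. Put $\alpha_{ij}=(r_i^2+r_j^2)/\|r\|^2$. Then

$$\sum_{i<j}\alpha_{ij}u_{ij}u_{ij}^\top=I-rr^\top/\|r\|^2,\qquad\sum_{i<j}\alpha_{ij}=n-1.$$

Let $z_{ij}=X_m^\top u_{ij}\sim\mathcal N(0,\Omega^{-1})$ and $Y_{ij}=z_{ij}z_{ij}^\top-\Omega^{-1}$. For every bounded symmetric matrix function $A$,

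$$-E\langle A(Z_m),B\rangle=\tfrac12\sum_{i<j}\alpha_{ij}E\langle A(Z_m),Y_{ij}\rangle. \tag{18}$$

Take $A=-B/\|B\|_F$, with $A=0$ if $B=0$. Fix a pair and drop its indices. Let $z'$ be an independent copy of $z$, and put $X^*=X_m+u(z'-z)^\top$. The dataset $(X^*,X^*\theta_m+r)$ differs from the original in two records and is independent of $Y$. Let $Z^*$ be its message.

In case (a), given both datasets, the chi-squared divergence between the message laws is at most $e^{4\omega^2}-1\le C\omega^2$. The variable $\langle A(Z^*),Y\rangle$ has mean zero and variance at most $2\kappa^2$. Cauchy–Schwarz gives $E\langle A(Z_m),Y\rangle\le C\omega$, and (18) finishes this case.

In case (b), write $A=A_1+A_2$, where $A_2$ retains the eigenvalues of modulus greater than $\epsilon^{-1/2}$. Its nuclear norm is at most $\sqrt\epsilon$. Hence $|E\langle A_2,B\rangle|\le C\sqrt{\epsilon np}\le Cn\sqrt\epsilon$.

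Since $\|A_1\|\le\epsilon^{-1/2}$ and $\|A_1\|_F\le1$, the moment generating function of a Gaussian quadratic form gives

$$E\exp\Big\{\frac{\sqrt\epsilon}{4\kappa}\langle A_1(Z^*),Y\rangle\Big\}\le e^{\epsilon/8}.$$

It follows that $E(\langle A_1(Z^*),Y\rangle-12\kappa\sqrt\epsilon)_+\le4\kappa e^{-2\epsilon}$. Apply $(2\epsilon,2e^\epsilon\delta)$ group privacy to this positive part, which is bounded by $\|Y\|_F$. We obtain

$$E\langle A_1(Z_m),Y\rangle\le12\kappa\sqrt\epsilon+4\kappa+2e^\epsilon\delta E\|Y\|_F\le C\omega.$$

Now use (18) for $A_1$. □

**Lemma 5.** *At level $\omega$, for $j\in\{-1,0,1\}$,*

$$E_Q\big[1_{\mathcal E}\|B\Omega^jv\|\big]\le Cp\big(\zeta_\omega^{-1/2}+\rho^{-1}\big).$$

*Proof.* We use the following consequences of the Poincaré, logarithmic Sobolev, and Talagrand inequalities (Bakry et al., 2014). If a probability density $\gamma\propto e^{-V}$ on a convex set has $\nabla^2V\succeq\alpha I$, then

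$$\operatorname{Cov}_\gamma\preceq I/\alpha,\qquad W_2(\gamma',\gamma)^2\le\alpha^{-2}\int\|\nabla\log(d\gamma'/d\gamma)\|^2d\gamma'. \tag{19}$$

Here $W_2$ is the quadratic Wasserstein distance.

Condition on $\Lambda_0$. By (14), the density of $(\Omega,\theta_m,e)$ is at most $2g(\Omega,e)w(\theta_m-e)$, where

$$g(\Omega,e)=\varphi(\Omega-ee^\top-\Lambda_0)\,\psi(e\mid\Omega-ee^\top)\,1\{\Omega\succ ee^\top\}$$

has total mass at most one. On $\mathcal E$ we have $\|e\|^2\le s$. It thus suffices to consider $\|\Omega-\Lambda_0\|\le2s$, which implies $I/\kappa\preceq\Omega\preceq I$. By (16), as a function of $e$,

$$g(\Omega,e)\propto\exp\Big\{\frac{2ap}{s^2}e^\top(\Omega-\Lambda_0)e-\frac{ap}{s^2}\|e\|^4\Big\}(1-e^\top\Omega^{-1}e)_+^{n/2}.$$

Its normalization $\gamma$ is even, and $-\nabla^2\log\gamma\succeq(n-8ap/s)I\succeq nI/2$.

Let $\gamma'(de)\propto\gamma(e)w(\theta_m-e)\,de$ and $J=\int\|\nabla\log w(\theta_m-e)\|^2d\gamma'$. By (19), every fixed matrix $K$ satisfies

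$$\int\|Ke\|\,d\gamma'\le\sqrt{2/n}\,\|K\|_F+(2/n)\sqrt J\,\|K\|.$$

The law of $B$ given $(\Omega,\theta_m,e)$ does not depend on $e$. We may therefore take $K=B\Omega^j$ and apply Lemma 4.

Now integrate over $(\Omega,\theta_m)$ under the marginal of $gw$. By Cauchy–Schwarz, the integral of $\sqrt J$ is at most $\pi p/\rho$. Hence

$$E_Q\big[1_{\mathcal E}\|B\Omega^je\|\big]\le C\Big(\sqrt n\,\omega+\frac{p^{3/2}}{\sqrt n\,\rho}\Big).$$

Finally, use $\|e\|\ge c\sqrt{p/n}$ on $\mathcal E$. □

### B.6 One-Shot Lower Bounds

The next two propositions use only designs satisfying (15). They therefore remain true if the row bound in (4) is reduced to $9\kappa p$.

**Proposition 1.** *Let $s=c_1(\kappa-1)$ for a sufficiently small constant $c_1$, take $\Lambda_0=(1-2s)I$, and assume (13). For $M\ge2$ and $1\le\rho\le\sqrt p$, every one-shot protocol of level $\omega$ satisfies*

$$\frac NpE\|\widehat\theta-\theta_{OPT}\|^2\ge c\min\{(\kappa-1)^2,\zeta_\omega\}-\frac{Cp}n.$$

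*A lower bound of the same form holds for $\mathcal L(\widehat\theta)$.*

*Proof.* We may assume the left side is finite.

*Step 1: reduction to one site.* Fix $m\ge2$, put $\Gamma=\sum_{l\ne m}F_l/n$, and define

$$\Psi(A)=M\,E_\Gamma(I+A\Gamma)^{-1}.$$

Given $\theta_0$ and all variables of site $m$, the mean of $\theta_{OPT}-\theta_0$ is $\Psi(nF_m^{-1})e/M$. The corresponding mean of $\widehat\theta$ depends only on $(Z_m,\theta_0)$.

Given $\theta_0$, the centered conditional means associated with different sites are orthogonal projections. Bessel's inequality therefore gives functions $\phi_m$ with

$$E\|\widehat\theta-\theta_{OPT}\|^2\ge M^{-2}\sum_{m\ge2}E_P\|\phi_m(Z_m,\theta_0)-\Psi(nF_m^{-1})e\|^2. \tag{20}$$

Under our prior, $\Gamma=(M-1)(I+O(s))$ in operator norm. For $\|A-I\|\le4s$, differentiating the inverse gives

$$\Big\|D\Psi(A)[H]+\frac{M-1}MH\Big\|\le Cs\|H\|. \tag{21}$$

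Put $f=\phi_m(Z_m,\theta_0)-\Psi(\Lambda)e$. By (15) and (21), each expectation in (20) is at least $\frac12E_P\|f\|^2-Cp^2/n^2$. It remains to prove

$$E_P\|f\|^2\ge c(p/n)\min\{s^2,\zeta_\omega\}. \tag{22}$$

*Step 2: varying one column of $\Lambda$.* Work under $Q$ and fix $(\theta_0,e,r,z)$. The conditional density of $\Lambda$ is proportional to

$$h(\Lambda)=\varphi_s(\Lambda-\Lambda_0)\,\psi(e\mid\Lambda)\,q(z\mid\Lambda+ee^\top).$$

This function is Lipschitz, with compact convex support. For $u\in\mathbb R^p$, set

$$H_u=uv^\top+vu^\top-(u^\top v)vv^\top,$$

so that $H_uv=u$ and $\|H_u\|\le3\|u\|$.

Consider a slice $u\mapsto\Lambda+H_u$. For small $s$, (21) gives $\|f(u)-f(u')\|\ge\|e\|\|u-u'\|/4$ within the support. If $u_*$ minimizes $\|f\|$ there, the triangle inequality gives

$$\|f(u)\|\ge\|e\|\|u-u_*\|/8.$$

The field $(u-u_*)/\|u-u_*\|$ has divergence $(p-1)/\|u-u_*\|$. Integration by parts yields Hardy's inequality,

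$$(p-1)\int\frac{h}{\|u-u_*\|}\,du\le\int\|\nabla_uh\|\,du\le2\int\|(\nabla_\Lambda h)v\|\,du.$$

Integrate over the slices and the fixed variables, restricting $e$ to $\mathcal E$. We obtain

$$E_Q\Big[1_{\mathcal E}\frac{\|e\|}{\|f\|}\Big]\le\frac{16}{p-1}E_Q\Big[1_{\mathcal E}\big(\|\nabla\log\varphi_s\|+\|\nabla_\Lambda\log\psi\|+\|Bv\|\big)\Big].$$

By (16), $\|\nabla_\Lambda\log\psi\|\le C(1+n\|e\|^2)\le Cp$ on $\mathcal E$. With (14) and Lemma 5, the right side is at most $L=C(s^{-1}+\zeta_\omega^{-1/2})$.

Markov's inequality gives $Q(\mathcal E,\ \|f\|<\|e\|/(4L))\le1/4$. Both $P(\mathcal E^c)$ and $\mathrm{TV}(P,Q)$ are at most $1/4$ when $C_*$ is large. Hence

$$P\big(\mathcal E,\ \|f\|\ge\|e\|/(4L)\big)\ge1/4,$$

which proves (22). The bound on $\mathcal L$ follows from (11). □

**Proposition 2.** *Fix $\kappa>1$. Suppose $p\ge\log n$, $p/n\to0$, $M\to\infty$, and $\zeta_\omega\to\infty$. Then every sequence of one-shot protocols of level $\omega$ has $\liminf\mathcal L\ge(\kappa-1)^2/(4\kappa)$.*

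*Proof.* Fix a small $s>0$ and take $\rho=\sqrt p$. Let $\Lambda_0$ have Haar-distributed eigenvectors, with $\lfloor p/2\rfloor$ eigenvalues equal to $1-2s$ and the rest equal to $1/\kappa+2s$. Write $a_\kappa=(1+\kappa)/2$ and $h_\kappa=2\kappa/(1+\kappa)$.

*Step 1: the message does not predict the part of the score orthogonal to $e$.* Put $f=(I-vv^\top)\Sigma v$, so that $\|f\|\le\kappa$. We claim that

$$E_P\big\|E_P[f\mid Z_m,\theta_0,e]\big\|\to0 \tag{23}$$

uniformly over remote sites. By (17) and $P(\mathcal E)\to1$, it suffices to bound $E_Q[1_{\mathcal E}\langle\phi,f\rangle]$ for functions $\phi(Z_m,\theta_0,e)$ with $\|\phi\|\le1$ and $\phi\perp e$.

Given $(\theta_0,e,r)$, the law of $\Lambda$ under $Q$ is invariant under conjugation by rotations $R$ that fix $e$. Such a rotation sends $f$ to $Rf$ and $\Omega$ to $R\Omega R^\top$.

Let $A$ be skew-symmetric with $Ae=0$. For fixed $z$, the integral of $\langle\phi,Af\rangle q(z\mid\Omega)$ over $\Lambda$ is unchanged by the rotation $\exp(\tau A)$. Differentiate at $\tau=0$ and integrate over $z$. Conditionally on $(\theta_0,e,r)$, this gives

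$$E_Q\big[\langle\phi,A^2f\rangle+\langle\phi,Af\rangle\langle B,A\Omega-\Omega A\rangle\big]=0.$$

Sum over $A_{jk}=u_ju_k^\top-u_ku_j^\top$, $j<k$, where the $u_j$ form an orthonormal basis of $e^\perp$. We have

$$\sum_{j<k}A_{jk}^2f=-(p-2)f,\qquad\sum_{j<k}\langle\phi,A_{jk}f\rangle A_{jk}=\phi f^\top-f\phi^\top.$$

Therefore

$$(p-2)E_Q[1_{\mathcal E}\langle\phi,f\rangle]=2E_Q\big[1_{\mathcal E}(f^\top\Omega B\phi-\phi^\top\Omega Bf)\big].$$

The Sherman–Morrison formula gives $f=(1+e^\top\Sigma e)\Omega^{-1}v-(v^\top\Sigma v)v$. The right side is thus at most $C\sum_{j=-1}^1E_Q[1_{\mathcal E}\|B\Omega^jv\|]$. By Lemma 5 this is $o(p)$, which proves (23).

*Step 2: the remaining information.* By (15),

$$S_m/n=F_me/n=(v^\top\Sigma v)e+\|e\|f+R,\qquad\|R\|\le C\sqrt{p/n}\,\|e\|.$$

The variables $n\|e\|^2/p$ are bounded in $L^2$. By (23) and boundedness of $f$, the conditional mean of $\|e\|f+R$ given $(Z_m,\theta_0)$ has mean square $o(p/n)$.

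The first term has squared norm $(e^\top\Sigma e)^2/\|e\|^2$. Since $e\sim\mathcal N(0,F_m^{-1})$ given the design,

$$ne^\top\Sigma e/p=1+o_p(1),\qquad n\|e\|^2/p=1/h_\kappa+O(s)+o_p(1).$$

For a one-shot protocol, $\beta_m=E[S_m\mid Z_m,\theta_0]$ when $m\ge2$. Jensen's inequality and uniform integrability now give

$$E\|\beta_m\|^2\le np\{h_\kappa+O(s)+o(1)\},\qquad m\ge2.$$

The central site contributes at most $\kappa np$. Since $M\to\infty$, (12) yields

$$E\|\widehat\theta-\theta_0\|^2\ge\frac p{N\{h_\kappa+O(s)+o(1)\}}.$$

On the other hand, the matrices $F_m/n$ are independent and rotation invariant. Their common mean is $\bar aI$, with $\bar a=a_\kappa+O(s)+o(1)$. Thus $E\|F/N-\bar aI\|_F^2\le\kappa^2p/M$, and

$$E\operatorname{tr}F^{-1}=(p/N)\{1/\bar a+o(1)\}.$$

It follows that $\liminf(1+\mathcal L)\ge a_\kappa/h_\kappa-O(s)$. Let $s\downarrow0$. □

### B.7 Completion of the Proofs

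*Proof of the lower bounds in Theorem 2.* We first prove (8). Give each site the design formed by $\sqrt n$ times the first $p$ columns of the orthogonal discrete cosine matrix. Then $F_m=nI$ and $\|x_i\|^2\le2p$. Take $\rho=\sqrt p$ and fix $m\ge2$.

Choose $\tau$ with $\Pr(|\mathcal N(0,1)|>\tau)=\eta$, so that $\tau^2\ge\log(1/\eta)$ for small $\eta$. Writing $\xi_i$ for the errors at site $m$, put

$$\sigma_i=\operatorname{sign}(\xi_i)1\{|\xi_i|>\tau\},\qquad V=\sum_i\sigma_ix_i,\qquad\Delta=E\|S_m-\beta_m\|^2.$$

Then $E\|V\|^2=np\eta$ and $E\langle S_m,V\rangle\ge np\eta\tau$.

Let $b(D)$ and $K(D)$ be the mean and covariance of $\beta_m$ given all data $D$ and $\theta_0$. Since $S_m$ is a function of these, $\operatorname{tr}EK\le\Delta$. Let $D^i$ be the data with $\xi_i$ resampled. Privacy bounds the chi-squared divergence between the two transcript laws by $e^{\mu^2}-1\le2\mu^2$. Therefore

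$$|x_i^\top\{b(D)-b(D^i)\}|\le2\mu\{x_i^\top K(D^i)x_i\}^{1/2}.$$

The variable $\sigma_i$ is centered and independent of $(D^i,\theta_0)$, so

$$E\langle\beta_m,V\rangle\le2\mu\eta\sum_i\{x_i^\top(EK)x_i\}^{1/2}\le2n\mu\eta\sqrt\Delta.$$

Combining these bounds gives

$$np\eta\tau\le\sqrt\Delta\big(\sqrt{np\eta}+2n\mu\eta\big)=3\sqrt{\Delta np\eta}.$$

Hence $E\|\beta_m\|^2=np-\Delta\le np(1-\eta\tau^2/9)$. At least half the sites are remote, so (12) gives

$$\mathcal L\ge\eta\tau^2/18-\pi^2/N\ge c\eta\log(1/\eta).$$

This proves (8), and the same bound holds for $\mathcal L_1$.

For (7), take $s=c_1(\kappa-1)$. If (13) fails, then $(\kappa-1)^2\le Cp/n\le C\eta$, and the bound just proved suffices. Otherwise, Proposition 1 gives $\mathcal L_1\ge c\min\{(\kappa-1)^2,\zeta\}-C\eta$. A suitable convex combination of the two bounds proves (7). □

*Proof of Theorem 3.* Combine Proposition 2 at $\omega=\mu$ with B.3 and (8). □

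*Proof of Theorem 1(ii).* Pass to a subsequence on which $\zeta$ is bounded away from zero. Then $p=\zeta/(\eta\mu)^2\gg\log^4n$ and $p/n\to0$. Proposition 1 therefore applies with $\kappa=2$ and $\rho=1$.

Suppose (5) holds along every sequence in the stated class. Pooled least squares also satisfies (5), by covariance concentration. Hence $\|\widehat\theta-\theta_{OPT}\|=o_p(\sqrt{p/n})$ uniformly over the class. The same holds under the unconditioned prior of B.5. It also holds under the conditioned prior, since $M$ is fixed and (15) has probability tending to one.

Project $\widehat\theta$ onto the ball of radius $2\sqrt{p/n}$ about $\theta_1$. This is still a one-shot $\mu$-CDP estimator. Given the designs, $\theta_{OPT}-\theta_1$ is centered Gaussian with covariance at most $I/n$, so the ball contains $\theta_{OPT}$ with probability tending to one.

The projected estimator is thus within $o_p(\sqrt{p/n})$ of $\theta_{OPT}$, and this distance has fourth moment $O(p^2/n^2)$. Its second moment is therefore $o(p/N)$, which contradicts Proposition 1. □

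*Proof of Corollary 1.* For the upper bounds, use B.3 with $\mu=\min(\epsilon,1)/(2\sqrt{\log(1/\delta)})$. The resulting protocols are $(\epsilon,\delta)$-DP, with $\eta\log N\to0$ and $\zeta\asymp p^3\log n/n^2$. Every loss is at least $-C/N$ by (11).

For the lower bounds we replicate records. Put

$$L=\log(n/p)\to\infty,\qquad k=\lceil L/(3\epsilon)\rceil,\qquad n_0=\lfloor n/k\rfloor,\qquad\sigma^2=n/(kn_0)\to1.$$

Start from a problem with $n_0$ records per site, parameter $\vartheta$, and squared row norms at most $9\kappa p$. Replace each record $(x,y)$ by $k$ records with covariate $\sigma x$ and response vector

$$\frac y{\sqrt k}\mathbf 1+\Big(I-\frac{\mathbf 1\mathbf 1^\top}k\Big)g,\qquad g\sim\mathcal N(0,I_k).$$

Pad each site to size $n$ with zero covariates and standard normal responses.

For large $n$, the result belongs to (4), with parameter $\theta_0=\vartheta/(\sigma\sqrt k)$ and all information matrices multiplied by $k\sigma^2$. Run the given protocol and multiply its output by $\sigma\sqrt k$. The risk ratio is unchanged.

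By group privacy, the induced protocol on $n_0$ records is $(k\epsilon,\,ke^{k\epsilon}\delta)$-DP. Its level is

$$\omega=\sqrt{k\epsilon}+ke^{2k\epsilon}\delta p=\sqrt{k\epsilon}+O(Le^{-L/3})\asymp\sqrt L.$$

Moreover, $p/n_0\asymp Le^{-L}\to0$ and $p^3/(n_0\omega)^2\asymp p^3L/n^2$.

If $p\le n^{0.9}$, then $L\asymp\log n$. Otherwise both $p^3L/n^2$ and $p^3\log n/n^2$ diverge. Proposition 1 now shows that $\mathcal L_1$ stays bounded away from zero along any subsequence on which $p^3\log n/n^2$ does. Proposition 2 gives the stated limit when this ratio and $M$ both diverge. □
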